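# Imputation on Phylogenies Has Minimax Order of Bias up to a Critical Branch Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substitution counts on a phylogeny are commonly estimated by imputing the mutational history under a convenient but wrong Markov model. We determine how much protection imputation gives, uniformly over tree shapes and numbers of taxa. Suppose that the true rates are within a factor $e^{\delta}$ of the assumed ones, and let $t_e$ denote the branch lengths. The worst-case asymptotic bias of the plug-in estimator has order $\delta\sum_e t_e$, while the smallest attainable order is $\delta\sum_e\min(t_e,t_e^2)$. We prove that imputation attains the latter order whenever branch lengths stay below an explicit constant. For the Jukes–Cantor model this constant, $\frac34\ln 2$ substitutions per site, is sharp. Beyond it, the worst-case relative bias is a fractional power of $\delta$, which we identify, and imputation can be worse than plug-in estimation by an unbounded factor. We also give an optimal error bound that holds on all trees and for non-Markovian true processes.

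## 1 Introduction

We study what imputation under a wrong model can recover about an unobserved mutational history. Given sequences at the leaves of a phylogeny, one fits a simple Markov model, computes the conditional expected number of substitutions of a given type on each branch, and averages over sites. This procedure is known as stochastic mapping or robust counting (Nielsen, 2002; Minin and Suchard, 2008; O'Brien et al., 2009). It is used to detect selection and changes in the substitution process (Lemey et al., 2012; Romiguier et al., 2012), which are features that the fitted model leaves out. The evidence that this works comes mostly from simulations.

Minin et al. (2009) recognized robust counting as a case of a general imputation estimator. For two sequences generated by a Kimura model and analyzed under the Jukes–Cantor model, they proved that imputation has smaller asymptotic bias than plug-in estimation. They left open the problem of formally relating the performance of imputation to the amount of missing data and the degree of misspecification.

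Later work does not settle this problem on large trees. Bonhomme and Weidner (2022) showed that imputation minimizes worst-case bias over small divergence neighborhoods of a model. On a phylogeny, however, a fixed error in the rates produces a divergence that grows with the length of the tree. Steel and Penny (2005) showed that parsimony recovers a history whose changes are well separated, and Gascuel and Steel (2014) observed in simulations that ancestral reconstruction tolerates misspecification. Clancy et al. (2025) proved such tolerance for the posterior root state in the symmetric two-state model, with all branches short and of comparable length. Hopkins and Li (2024) studied root reconstruction from corrupted leaves. These results do not give the order of the bias of imputed counts.

In this paper, we solve the problem of Minin et al. for substitution counts on phylogenies. We first identify the fraction of missing information on a tree by computing the minimax order of the bias. Next, we show that this fraction bounds the relative error of imputation on every tree, even when the true process is not Markov. We then prove our main result: below an explicit branch length, the worst-case relative bias of imputation has the order of the *product* of this fraction and the degree of misspecification. Finally, we show that this branch length is critical for the Jukes–Cantor model and find the exact order of the bias at and beyond it. All proofs are in the Appendix.

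## 2 Imputation estimators on trees

### 2.1 Complete and observed data

Consider a finite tree whose internal vertices have degree three, rooted at one of its leaves, $\rho$. Branch $e$ runs from $e^-$ down to $e^+$ and has length $t_e\ge0$, with at least one length positive. Zero lengths represent multifurcations, and a single branch gives the two-sequence problem.

The complete data at a site are the history $X$ of a jump process on the tree, with states in $\{1,\dots,s\}$. We observe only the vector $Y$ of leaf states, which includes $X_\rho$. The true law of $X$ is $P$.

The working law $P_F$ is a Markov chain with an irreducible reversible generator $\Lambda=\{\lambda_{xy}\}$. We write $\pi$ for its stationary distribution and $-\kappa$ for its most negative eigenvalue. Some rates may be zero, as in codon models.

Let $\mathcal L$ be a nonempty set of ordered pairs $(x,y)$ with $\lambda_{xy}>0$, and let $N_e$ count the jumps on branch $e$ that belong to $\mathcal L$. Our targets are $\mu_e=\mathrm E N_e$. From independent sites $Y_1,\dots,Y_n$ we form the plug-in and imputation estimators
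$$
\hat\mu_e^{pi}=\frac1n\sum_{i=1}^n \mathrm E_F(N_e\mid X_\rho=Y_{i\rho}),\qquad
\hat\mu_e^{im}=\frac1n\sum_{i=1}^n \mathrm E_F(N_e\mid Y=Y_i).
$$
Let $\mu_e^{pi}$ and $\mu_e^{im}$ be their almost sure limits. If the root has law $\pi$, then $\mu_e^{pi}$ is the usual value $t_e\sum_{\mathcal L}\pi_x\lambda_{xy}$. We measure asymptotic bias without allowing cancellation between branches:
$$
b^{pi}(P)=\sum_e|\mu_e^{pi}-\mu_e|,\qquad b^{im}(P)=\sum_e|\mu_e^{im}-\mu_e|.
$$
If the generator and branch lengths are fitted and their estimates converge, then $\Lambda$ and $t_e$ denote the limits.

### 2.2 Degree of misspecification

For $0<\delta\le1$, we write $P\in\mathcal P(\delta)$ if the following conditions hold given some latent environment of the site.

1. Given $X_{e^-}$, the path on $e$ is independent of the history on all other branches that do not descend from $e$.
2. The intensity of a jump from $x$ to $y$ lies between $e^{-\delta}\lambda_{xy}$ and $e^{\delta}\lambda_{xy}$. It may depend on the environment, the branch, the time, and the earlier path on that branch.

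The root law is arbitrary. This class allows wrong rate matrices and branch lengths, nonstationarity, irreversibility, and variation of rates or composition across sites and lineages.

We also use a much wider class. Reveal the history one branch at a time, in a fixed order with ancestors first. For $R\ge1$, we write $P\in\mathcal D(R)$ if the intensity of a jump from $x$ to $y$, given everything revealed so far, is at most $R\lambda_{xy}$. This class also admits invariant sites, forbidden substitutions, and rates that depend on neighboring sites. Note that $\mathcal P(\delta)\subset\mathcal D(e^\delta)$.

## 3 Fraction of missing information

Define
$$
L=\sum_e t_e,\qquad M=\sum_e\min(t_e,t_e^2).
$$
The next theorem shows that $M/L$ plays the role of the fraction of missing information.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\Lambda$, such that the following hold for every tree and every $\delta\in(0,1]$.*

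*(a) There are two laws in $\mathcal P(\delta)$ that give the same joint distribution to the states at all vertices, but whose values of $\sum_e\mu_e$ differ by at least $c\delta M$.*

*(b) There are explicit functions $\tilde N_e(Y)$, not depending on $\delta$, such that $\sum_e|\mathrm E\tilde N_e-\mu_e|\le C\delta M$ for all $P\in\mathcal P(\delta)$.*

*(c) The plug-in estimator satisfies $c\delta L\le\sup_{P\in\mathcal P(\delta)}b^{pi}(P)\le C\delta L$.*

Thus the minimax bias has order $\delta M$ on every tree, and observing all ancestral sequences would not improve this order. The shape and depth of the tree do not enter. The estimator in part (b) corrects the plug-in estimator using observed frequencies of four-taxon patterns around each branch. It is our benchmark for imputation, which conditions on all taxa.

## 4 Robustness of imputation

### 4.1 Arbitrary trees and bounded rates

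**Theorem 2.** *Let $P\in\mathcal D(R)$ and, given $X$, draw $X'$ from $P_F(\cdot\mid Y)$. On every tree,*
$$
\mathrm E\,\#\{v:X'_v\ne X_v\}\le CM
\qquad\text{and}\qquad
\sum_e\mathrm E\,\bigl|\mathrm E_F(N_e\mid Y)-N_e\bigr|\le CM,
$$
*where $C$ depends only on $\Lambda$ and $R$. In particular, $b^{im}(P)\le CM$.*

These bounds concern the realized history at a single site, so they need neither long sequences nor independent sites. Combining them with Theorem 1(a), applied with $\delta=\min(1,\ln R)$, gives an exact criterion.

**Corollary 1.** *Fix $\Lambda$ and $R>1$. Along a sequence of trees, $\sup_{P\in\mathcal D(R)}b^{im}(P)/L\to0$ if and only if $M/L\to0$. If $M/L\not\to0$, no estimator has uniformly vanishing relative bias.*

### 4.2 A product law for the bias

Theorem 2 does not improve as the working model approaches the truth. Our main result gains both small factors at once.

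**Theorem 3.** *Let $\tau<(\ln2)/\kappa$. There is a constant $C$, depending only on $\Lambda$ and $\tau$, such that for every tree with all $t_e\le\tau$, every $\delta\in(0,1]$ and every $P\in\mathcal P(\delta)$,*
$$
b^{im}(P)\le C\delta M.
$$
*Moreover, the Kullback–Leibler divergence of the law of $(X'_v)_v$ from the law of $(X_v)_v$ is at most $C\delta^2M$.*

By Theorem 1, imputation therefore has minimax order of bias on each such tree, and
$$
\frac{\sup_{\mathcal P(\delta)}b^{im}}{\sup_{\mathcal P(\delta)}b^{pi}}\asymp\frac{\sum_e t_e^2}{\sum_e t_e}.
$$
For example, if all branches have a small length $t$, imputation multiplies the worst-case bias by a factor of order $t$, whatever the number of taxa.

The proof combines two inequalities. Let $D$ be the total discrepancy between the imputed and true laws of branch endpoints, and let $K$ be the divergence in the theorem. The two laws agree at the leaves, and we show that this forces $D\lesssim\sqrt{MK}+K$. The form of the imputed law gives $K\lesssim\delta D$. Together these imply $D\lesssim\delta M$.

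## 5 Long branches: a phase transition

For $\tau\ge(\ln2)/\kappa$, put
$$
\psi(\delta)=\begin{cases}\delta\ln(2/\delta)&\text{if }\kappa\tau=\ln2,\\[2pt] \delta^{(\ln2)/(\kappa\tau)}&\text{if }\kappa\tau>\ln2.\end{cases}
$$
We normalize the Jukes–Cantor model on $s\ge2$ states by $\lambda_{xy}=1/s$ for $x\neq y$, so that $\kappa=1$.

**Theorem 4.** *Let $\tau\ge(\ln2)/\kappa$. The following hold with constants $c,C>0$ depending only on $\Lambda$ and $\tau$.*

*(a) If all $t_e\le\tau$ and $P\in\mathcal P(\delta)$, then $b^{im}(P)\le C\psi(\delta)L$.*

*(b) Let $\Lambda$ be the Jukes–Cantor generator and $\mathcal L=\{(1,y):y\ne1\}$. For every sufficiently small $\delta$, there are a tree with all $t_e\le\tau$ and a law $P\in\mathcal P(\delta)$ such that*
$$
\sum_e(\mu^{im}_e-\mu_e)\ge c\,\psi(\delta)L,\qquad b^{pi}(P)\le C\delta L .
$$
*Both inequalities persist when the working generator is $\gamma\Lambda$, with the overall rate $\gamma$ fitted by maximum likelihood.*

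Theorems 1, 3 and 4 give the full phase diagram.

**Corollary 2.** *For the model and labels of Theorem 4(b), let $\omega_\tau(\delta)$ be the supremum of $b^{im}(P)/L$ over trees with all $t_e\le\tau$ and over $P\in\mathcal P(\delta)$. As $\delta\to0$,*
$$
\omega_\tau(\delta)\asymp\begin{cases}\delta&\text{if }0<\tau<\ln2,\\ \delta\ln(1/\delta)&\text{if }\tau=\ln2,\\ \delta^{(\ln2)/\tau}&\text{if }\tau>\ln2.\end{cases}
$$
*Imputation is within a constant factor of minimax, uniformly over these trees and over $\delta$, if and only if $\tau<\ln2$.*

The dominance that Minin et al. (2009) found for two sequences can therefore be reversed by an unbounded factor. In our example, a slight compositional bias is shared by many distant descendants of one ancestor. The working model reads this bias as strong evidence about the ancestor and imputes spurious substitutions on the branches below it.

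For DNA, the critical length is $\frac34\ln2\approx0.52$ expected substitutions per site. It solves $2e^{-\tau}=1$ and equals the percolation threshold that appears in tree reconstruction with large alphabets (Mossel et al., 2011). It is twice the Kesten–Stigum length, which governs linear reconstruction of the root state.

## 6 Discussion

Our results make precise the intuition that imputation works when little is missing and the model is nearly right. Below the critical length, the two effects multiply, and no estimator improves on imputation by more than a constant factor. Above it, imputation still benefits from a small missing fraction, but it can amplify a small model error.

All comparisons here concern worst cases. The example in Theorem 4 uses a large multifurcation and rates that vary in time, and we do not claim that it is typical. We assume that the topology is correct, and we have not optimized the constants.

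Two questions remain. For reversible models other than Jukes–Cantor, $(\ln2)/\kappa$ is a sufficient bound on branch lengths but may not be the critical one. Also, dependence on neighboring sites is covered by Theorem 2 but not by the product law of Theorem 3.

## Appendix

### Notation and preliminary lemmas

We write $A\lesssim B$ if $A\le CB$, with $C$ depending only on the quantities allowed in the theorem being proved. For vectors and matrices, $|\cdot|$ is the sum of the absolute entries. Let $\bar\lambda=\max_x|\lambda_{xx}|$ and $q_e=\exp(t_e\Lambda)$, and let $J_e$ be the total number of jumps on $e$. Conditioning on "$x$" means $X_{e^-}=x$, and conditioning on "$x,y$" adds $X_{e^+}=y$. A branch is *changed* if its endpoint states differ.

We give $P_F$ the same root law as $P$, which does not affect the estimators. The *imputed law* $P'$ draws $Y$ from $P$ and then the history from $P_F(\cdot\mid Y)$.

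The targets, the limits of the estimators and $P'$ are linear in $P$, and Kullback–Leibler divergence is jointly convex. In upper bounds over $\mathcal P(\delta)$ we therefore condition on the environment. The vertex states then form a Markov chain, with transition matrices $p_e$.

Multiplying the working intensities by predictable factors $\xi$ gives a path density equal to the product of the factors at the jumps times $\exp\int\sum_{y\ne X_u}\lambda_{X_uy}(1-\xi_y(u))\,du$ (Brémaud, 1981). The conditional density $Z_e$ of the true path on $e$ relative to the working law thus satisfies
$$
|\ln Z_e|\le\delta(J_e+2\bar\lambda t_e)\ \text{ on }\mathcal P(\delta),\qquad Z_e\le R^{J_e}e^{\bar\lambda t_e}\ \text{ on }\mathcal D(R).\tag{A-1}
$$
The same formula gives $\mathrm{KL}(P\|P_F)\lesssim\delta^2L$ on $\mathcal P(\delta)$, because $\xi\ln\xi-\xi+1\lesssim\delta^2$.

For fixed $z\ge1$, and $t_e$ bounded by a fixed constant,
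$$
\mathrm E_F(z^{J_e}\mid x,y)\lesssim1,\qquad \mathrm E_F(z^{J_e};J_e\ge j\mid x)\lesssim t_e^{\,j}\ \ (j=1,2),\qquad q_e(x,x)\gtrsim1.\tag{A-2}
$$
For the first bound, note that $\mathrm E_F(z^{J_e};X_{e^+}=y\mid x)$ and $q_e(x,y)$ both have exact order $t_e^d$, where $d$ is the least number of jumps from $x$ to $y$. The other bounds hold because $J_e$ is dominated by a Poisson variable with mean $\bar\lambda t_e$.

Put $a_e(x,y)=\mathrm E_F(N_e\mid x,y)$ and $V_e=N_e-1\{(X_{e^-},X_{e^+})\in\mathcal L\}$. Then
$$
N_e-a_e(X_{e^-},X_{e^+})=V_e-\mathrm E_F(V_e\mid X_{e^-},X_{e^+}),\qquad |V_e|\le J_e1\{J_e\ge2\}.\tag{A-3}
$$

Let $\nu_v$ and $\nu_e$ be the laws of $X_v$ and $(X_{e^-},X_{e^+})$ under $P$, and let $\nu_v'$ and $\nu_e'$ be their laws under $P'$. The row vector $\Delta_v=\nu'_v-\nu_v$ vanishes at every leaf. Define
$$
D=\sum_e\Bigl(t_e|\Delta_{e^-}|+\sum_{x\ne y}|\nu'_e(x,y)-\nu_e(x,y)|\Bigr).
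$$
We write $\mathrm{KL}_V$ for the divergence between laws of the vertex states, and $K=\mathrm{KL}_V(P'\|P)$.

**Lemma 1.** *If $P\in\mathcal P(\delta)$ and all $t_e\le\tau$, then*
$$
|p_e-q_e|\lesssim\delta t_e,\qquad b^{im}(P)\lesssim D+\delta M,\qquad K\lesssim\delta D.
$$

*Proof.* Call a family of functions $\phi_e$ *tame* if $|\phi_e(x,y)|\lesssim1$ and $|\phi_e(x,x)|\lesssim t_e$. The row sums of $\nu'_e-\nu_e$ are the entries of $\Delta_{e^-}$, so a tame family satisfies
$$
\sum_e\Bigl|\sum_{x,y}(\nu_e'-\nu_e)(x,y)\,\phi_e(x,y)\Bigr|\lesssim D.\tag{A-4}
$$
The family $a_e$ is tame by (A-2). By (A-1),
$$
|Z_e-1|\lesssim\delta\,(t_e+1\{J_e\ge1\})\,6^{J_e}.
$$
Since $p_e(x,y)/q_e(x,y)=\mathrm E_F(Z_e\mid x,y)$, this gives $|p_e-q_e|\lesssim\delta t_e$. Also, $\delta^{-1}\ln(p_e/q_e)$ is tame. Its upper bound follows from $\ln z\le z-1$, and its lower bound from Jensen's inequality and (A-1).

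By (A-3) and (A-2),
$$
\bigl|\mathrm E(N_e-a_e\mid x)\bigr|=\bigl|\mathrm E_F\bigl[V_e\{Z_e-\mathrm E_F(Z_e\mid X_{e^-},X_{e^+})\}\mid x\bigr]\bigr|\lesssim\delta t_e^2 .
$$
As $\mu^{im}_e=\sum_{x,y}\nu'_e(x,y)a_e(x,y)$, the bound on $b^{im}$ follows from (A-4).

Finally, on vertex states, $\ln(P'/P)$ equals $-\sum_e\ln(p_e/q_e)(X_{e^-},X_{e^+})$ plus a function of $Y$. That function has the same mean under $P$ and $P'$. Hence
$$
K\le\mathrm{KL}_V(P'\|P)+\mathrm{KL}_V(P\|P')=\sum_e\sum_{x,y}(\nu_e-\nu'_e)(x,y)\ln\frac{p_e(x,y)}{q_e(x,y)}\lesssim\delta D.\qquad\square
$$

The next lemma splits a divergence by the chain rule, in the spirit of Marton (1996).

**Lemma 2.** *Let $P_*$ be $P\in\mathcal P(\delta)$ or $P_F$. There are numbers $k_e\ge0$ with sum $\mathrm{KL}_V(P'\|P_*)$ and the following property. Let $H$ be a connected set of branches with top vertex $u$, and put $k_H=\sum_{f\in H}k_f$. Let $\tilde P$ be the chain on $H$ with initial law $\nu'_u$ and the transition matrices of $P_*$. Then every function $W$ of the vertex states on $H$ with $|W|\le1$ satisfies*
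$$
|\mathrm E'W-\tilde{\mathrm E}W|\le2\sqrt{\tilde P(W\ne0)\,k_H}+k_H.
$$

*Proof.* Order the vertices with ancestors first. Let $k_e$ be the $P'$-mean divergence of the $P'$-conditional law of $X_{e^+}$, given all earlier vertices, from the transition law of $P_*$ on $e$. By the chain rule, the $k_e$ have the stated sum.

Apply the chain rule again on $H$. By convexity, conditioning on fewer vertices can only decrease each term. Thus the marginal $P'_H$ satisfies
$$
\sum\bigl(\sqrt{P'_H}-\sqrt{\tilde P}\bigr)^2\le\mathrm{KL}(P'_H\|\tilde P)\le k_H.
$$
Now sum the inequality $|z'-z|\le2\sqrt z\,|\sqrt{z'}-\sqrt z|+(\sqrt{z'}-\sqrt z)^2$ over $\{W\neq0\}$ and use Cauchy–Schwarz. $\square$

We next attach a random quartet of leaves to each branch, adapting the short quartets of Erdős et al. (1999). The *descent* from $e$ is the path $e_0=e,e_1,\dots$ that repeatedly takes a uniformly chosen child branch until it reaches a leaf. We write $\mathbb E$ for averages over descents, and omit terms beyond the end of a descent. A branch has at most one ancestor $j$ generations above it, so for $\phi\ge0$,
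$$
\sum_e\mathbb E\,\phi(e_j)\le2^{-j}\sum_f\phi(f).\tag{A-5}
$$

Let $H_e$ consist of $e$, its parent branch, and four descents, as far as these exist. The descents start from the two children of $e$, the sibling of $e$, and the sibling of its parent. Call their final leaves $l_1,l_2,l_3,l_4$, in this order. A missing $l_1$ or $l_2$ is replaced by $e^+$, and a missing $l_3$ or $l_4$ by $\rho$. Let $u(e)$ be the top vertex of $H_e$, and put
$$
\ell_e=\sum_{f\in H_e}\min(1,t_f),\qquad I_e^{xy}=1\{X_{l_3}=X_{l_4}=x,\ X_{l_1}=X_{l_2}=y\}\quad(x\ne y).
$$

**Lemma 3.** *If at most one branch of $H_e$ is changed, then $I_e^{xy}=1\{X_{e^-}=x,X_{e^+}=y\}$. Moreover, for $\phi\ge0$,*
$$
\sum_e\mathbb E\sum_{f\in H_e}\phi(f)\lesssim\sum_f\phi(f),\qquad\sum_e\mathbb E\,\ell_e^2\lesssim M.
$$

*Proof.* The four paths joining $l_1,l_2$ to $e^+$ and $l_3,l_4$ to $e^-$ share no branch. A single change on one of them makes both indicators zero. If none of these paths has a change, the indicators coincide.

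A branch is the child, parent, sibling or parent's sibling of boundedly many branches. The first sum is therefore bounded by summing (A-5) over $j$. For the second, use $(\sum_jz_j)^2\le2\sum_j(j+1)^2z_j^2$ along each descent, and then (A-5) with $\phi(f)=\min(1,t_f)^2$. $\square$

### Proof of Theorem 1

(a) Give the root the law $\pi$ and cut each branch of positive length into $\lceil t_e\rceil$ equal pieces. On a piece $[0,u]$ with labeled count $N$, set
$$
\varphi=1\{X_0=X_u\}\,\bigl(1\{N\ge1\}-P_F(N\ge1\mid X_0,X_u)\bigr).
$$
Let $P_\pm$ have conditional density $1\pm\eta\varphi$ relative to $P_F$ on each piece, where $\eta=\tanh(\delta/2)$.

The density process on a piece stays in $[1-\eta,1+\eta]$. Intensities are multiplied by ratios of its values after and before a jump, and these ratios lie in $[e^{-\delta},e^\delta]$. Thus $P_\pm\in\mathcal P(\delta)$. Since $\mathrm E_F(\varphi\mid X_0,X_u)=0$, the joint law of all endpoints of pieces is unchanged.

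The two means of $N$ differ by
$$
2\eta\,\mathrm E_F(N\varphi)=2\eta\sum_x\pi_x\,\mathrm E_F(N;X_u=x\mid X_0=x)\,P_F(N=0\mid X_0=X_u=x).
$$
The last factor is at least $e^{-\bar\lambda}$. For $(x,y)\in\mathcal L$, reversibility gives $\lambda_{yx}>0$, so the path $x\to y\to x$ has probability $\gtrsim u^2$. The difference is therefore $\gtrsim\delta u^2$. Sum over pieces, using $t_e^2/\lceil t_e\rceil\ge\frac12\min(t_e,t_e^2)$.

(c) Along any lineage, the true law of the state satisfies $d\nu/du=\nu\Lambda+r(u)$, where the entries of $r(u)$ sum to zero and $|r(u)|\lesssim\delta$. The semigroup of $\Lambda$ decays exponentially on such vectors. Hence the true and working laws of the state satisfy
$$
|\nu-\nu^F|\lesssim\delta\quad\text{at every point of the tree.}\tag{A-6}
$$
Integrating the labeled intensities gives $|\mu_e^{pi}-\mu_e|\lesssim\delta t_e$. For the lower bound, take the stationary chain with generator $e^\delta\Lambda$.

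(b) Define
$$
\Phi_e(Y)=\mathbb E\Bigl[1\{\ell_e<1\}\sum_{(x,y)\in\mathcal L}I_e^{xy}\Bigr],\qquad \tilde N_e=\Phi_e+\mathrm E_F(N_e-\Phi_e\mid X_\rho).
$$
The bias is $(\mathrm E_F-\mathrm E)(N_e-\Phi_e)$. We bound it for each realization of $H_e$.

Suppose $\ell_e<1$, so that $\ell_e$ is the length of $H_e$. Let $J$ count all jumps on $H_e$. By Lemma 3, $W=N_e-\sum_{\mathcal L}I_e^{xy}$ satisfies $|W|\le J1\{J\ge2\}$. Poisson domination and (A-1) give
$$
|\mathrm E_F(W\mid X_{u(e)})|\lesssim\ell_e^2,\qquad|\mathrm E(W\mid X_{u(e)})-\mathrm E_F(W\mid X_{u(e)})|\lesssim\delta\ell_e^2.
$$
By (A-6), the bias is $\lesssim\delta\ell_e^2$.

If $\ell_e\ge1$, the bias is the plug-in bias, which is $\lesssim\delta t_e\le\delta\{\min(t_e,t_e^2)+\ell_e^2\}$. Average over $H_e$, sum over $e$ and apply Lemma 3. $\square$

### Proof of Theorem 2

We use a contour argument in the manner of Peierls (1936). First, on every branch,
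$$
P(X_{e^+}=y\mid\text{earlier history})\lesssim q_e(X_{e^-},y).\tag{A-7}
$$
For $t_e\le1$ this follows from (A-1) and (A-2). For $t_e>1$, the entries of $q_e$ are bounded below.

Call a connected component of $\{v:X_v\ne X'_v\}$ a *cluster*. A cluster contains no leaves. If it has $j$ vertices, it has $j-1$ inner branches and $j+2$ boundary branches.

Fix $\epsilon\in(0,1)$, to be chosen below, and call a branch *long* if $t_e>\epsilon$ and *short* otherwise. Call a connected set of $j$ internal vertices *heavy* if at least $j/4$ of its boundary branches are long. A branch lies on the boundary of at most one cluster, and there are at most $M/\epsilon^2$ long branches. Heavy clusters therefore contain at most $4M/\epsilon^2$ vertices in total.

Now fix a connected set $U$ of $j$ internal vertices that is not heavy. Let $\sigma,\sigma'$ assign states to $U$ and its neighbors, differing everywhere on $U$ and agreeing on the neighbors. Let $w(\sigma)$ be the product of $q_e(\sigma_{e^-},\sigma_{e^+})$ over the $2j+1$ branches that meet $U$.

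By (A-7), $X$ agrees with $\sigma$ with probability at most $C^jw(\sigma)$. By the Markov property of $P_F$, for every value of $Y$, the imputed history agrees with $\sigma'$ with probability at most $\min\{1,w(\sigma')/w(\sigma)\}$. Both events therefore occur with probability at most
$$
C^j\min\{w(\sigma),w(\sigma')\}.
$$

Every boundary branch is changed in $\sigma$ or in $\sigma'$. One of the two assignments thus changes at least $(j+2)/2$ boundary branches. More than $j/4+1$ of these are short, and in particular at least two are. A changed branch $f$ contributes a factor at most $\bar\lambda t_f$ to $w$. Using $2t_ft_{f'}\le t_f^2+t_{f'}^2$ and summing over the at most $s^{3j+2}$ pairs $(\sigma,\sigma')$, we obtain
$$
\Pr(U\text{ is a cluster})\le C_1^j\,\epsilon^{j/4-1}\sum_{f\text{ short boundary branch of }U}t_f^2,
$$
where $C_1$ does not depend on $\epsilon$.

By the Catalan bound on binary subtrees, a branch lies on the boundary of at most $2\cdot4^j$ connected sets of size $j$. Choose $\epsilon$ so that $4C_1\epsilon^{1/4}\le1/2$. Multiplying the last display by $j$ and summing over $U$ proves the first assertion.

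For the second assertion, note that $\mathrm E_F(N_e\mid Y)=\mathrm E\{a_e(X'_{e^-},X'_{e^+})\mid X\}$. If $t_e>1$, then $\mathrm EN_e\lesssim t_e$ and $a_e\lesssim t_e$, the latter because $q_e$ is bounded below. If $t_e\le1$, then $a_e\lesssim1$, so
$$
\mathrm E|\mathrm E_F(N_e\mid Y)-N_e|\lesssim\mathrm E|N_e-a_e(X_{e^-},X_{e^+})|+\Pr(X'_{e^-}\ne X_{e^-})+\Pr(X'_{e^+}\ne X_{e^+}).
$$
The first term is $\lesssim t_e^2$ by (A-1)–(A-3) and (A-7). Sum over $e$ and apply the first assertion. $\square$

### Proof of Theorem 3

By Lemma 1, it suffices to prove $D\lesssim\delta M$. The coupling in Theorem 2, with $R=3$, gives $D\lesssim M$. We may therefore assume that $\delta$ is below any fixed positive constant. Let $k_e$ be given by Lemma 2 with $P_*=P$, so that $\sum_ek_e=K$.

**Step 1: reduction to single vertices.** For $x\ne y$, let $W=1\{X_{e^-}=x,X_{e^+}=y\}-I_e^{xy}$. Since $P$ and $P'$ give the same law to $Y$,
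$$
\nu_e'(x,y)-\nu_e(x,y)=\mathrm E'W-\mathrm EW.
$$
By Lemma 3, $W\ne0$ requires two changed branches in $H_e$. Under $P$, given $X_{u(e)}$, this has probability $\lesssim\min(1,\ell_e^2)$. Comparing $P'$ with $\tilde P$ by Lemma 2, and then $\tilde P$ with $P$, gives
$$
|\nu_e'(x,y)-\nu_e(x,y)|\lesssim\ell_e\sqrt{k_{H_e}}+k_{H_e}+\min(1,\ell_e)\,|\Delta_{u(e)}|.
$$
Average over $H_e$ and sum over $e$. Cauchy–Schwarz and Lemma 3 yield
$$
D\lesssim\sqrt{MK}+K+\sum_vc_v|\Delta_v|,\qquad c_v=\sum_{e:\,e^-=v}t_e+\sum_{e:\,u(e)=v}\mathbb E\min(1,\ell_e).\tag{A-8}
$$
Each sum defining $c_v$ has at most four terms. Hence $c_v\lesssim1$ and $\sum_vc_v^2\lesssim M$.

**Step 2: propagation from the leaves.** For row vectors put $\|z\|^2=\sum_xz_x^2/\pi_x$. Reversibility gives $\|zq_e\|\ge e^{-\kappa t_e}\|z\|$. Fix $\kappa'>\kappa$ with $\kappa'\tau<\ln2$. Since $|p_e-q_e|\lesssim\delta t_e$, for small $\delta$ we have $\|zp_e\|\ge e^{-\kappa't_e}\|z\|$.

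Write $\Delta_{e^+}=\Delta_{e^-}p_e+\eta_e$, where $\eta_e=\nu'_{e^+}-\nu'_{e^-}p_e$. Lemma 2 with $H=\{e\}$ gives $\|\eta_e\|\lesssim\sqrt{k_e}+k_e$. Averaging over the two branches below an internal vertex $v$, we get
$$
\|\Delta_v\|\le\sum_{e:\,e^-=v}\beta_e\bigl(\|\Delta_{e^+}\|+\|\eta_e\|\bigr),\qquad\beta_e=\tfrac12e^{\kappa't_e}\le\tfrac12e^{\kappa'\tau}<1.\tag{A-9}
$$

Set $w_e=0$ on the root branch. For any other branch $e$, with parent $\bar e$, set $w_e=\beta_e(c_{e^-}+w_{\bar e})$. Multiply (A-9) by $c_v+w_f$, where $f^+=v$, and sum over internal vertices. Because $\Delta$ vanishes at the leaves, the sum $\sum_ew_e\|\Delta_{e^+}\|$ appears on both sides and cancels. This leaves
$$
\sum_vc_v\|\Delta_v\|\le\sum_ew_e\|\eta_e\|.\tag{A-10}
$$

The $\beta_e$ are bounded away from one, so $w_e\lesssim1$. Since $\beta_e\le\frac12+Ct_e$, it follows that
$$
w_e\le\tfrac12w_{\bar e}+Ct_e+c_{e^-}.
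$$
Each branch has at most two children, so in the Euclidean norm
$$
\|w\|_2\le2^{-1/2}\|w\|_2+C\|t\|_2+\sqrt2\,\|c\|_2.
$$
Thus $\|w\|_2\lesssim\sqrt M$, and the right side of (A-10) is $\lesssim\sqrt{MK}+K$.

**Step 3: conclusion.** By (A-8), $D\lesssim\sqrt{MK}+K$. Substituting $K\lesssim\delta D$ gives $D\le C\sqrt{\delta MD}+C\delta D$. If $C\delta\le1/2$, then $D\le4C^2\delta M$. $\square$

### Proof of Theorem 4(a)

Apply Lemma 2 with $P_*=P_F$. The ratio $P'/P_F$ is the likelihood ratio of $Y$, so
$$
\sum_ek_e\le\mathrm{KL}(P\|P_F)\lesssim\delta^2L.
$$
Put $r_e(x,y)=\nu_e'(x,y)-\nu_e(x,y)-\Delta_{e^-}(x)q_e(x,y)$. For $x\ne y$, Lemmas 1 and 2 give $|r_e(x,y)|\lesssim\sqrt{t_ek_e}+k_e+\delta t_e$. The rows of $r_e$ sum to zero. Consequently
$$
\sum_e|r_e|\lesssim\delta L,\qquad D\lesssim\delta L+\sum_e\|\Delta_{e^-}\|,\qquad\|\Delta_{e^-}\|\le e^{\kappa t_e}\bigl(\|\Delta_{e^+}\|+C|r_e|\bigr).
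$$

Fix an integer $k\ge0$. If the descent from $e$ has total length at most $(k+1)\tau$, iterate the last inequality down to its leaf. Otherwise $\sum_{j\ge k}t_{e_j}>\tau$, and we use $\|\Delta_{e^-}\|\lesssim1$. In both cases,
$$
\|\Delta_{e^-}\|\lesssim\sum_{j\ge0}e^{\kappa\tau\min(j,k)}|r_{e_j}|+\sum_{j\ge k}t_{e_j}.
$$
Averaging and applying (A-5) gives
$$
D\lesssim L\Bigl(\delta\sum_{j=0}^k(e^{\kappa\tau}/2)^j+2^{-k}\Bigr).
$$
Take $k=\lfloor\ln(1/\delta)/(\kappa\tau)\rfloor$ and apply Lemma 1. $\square$

### Proof of Theorem 4(b)

Let $P_\gamma$ be the law with generator $\gamma\Lambda$ and uniform initial state. Put $\theta_\gamma=e^{-\gamma\tau}$ and $\theta=\theta_1\le1/2$.

A *block of height $k$* consists of one branch followed by a complete binary tree with $2^k$ leaves, all branches having length $\tau$. For the leaf pattern $Y$ of one block and a state $x$ at its top, define
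$$
f_\gamma(x)=\frac{P_\gamma(Y\mid x)}{P_\gamma(Y)}-1\in[-\theta_\gamma,\,s-1].
$$
We need a second-moment estimate of a kind that is standard in reconstruction theory (see Sly, 2011).

**Lemma 4.** *Uniformly in $k$ and in $\gamma$ near $1$, $\mathrm E_\gamma|f_\gamma|^2\lesssim(2\theta_\gamma^2)^k$.*

*Proof.* Write $\langle f,g\rangle=s^{-1}\sum_xf(x)g(x)$ and $z_k=\mathrm E_\gamma\langle f_\gamma,f_\gamma\rangle$. Let $f$ and $g$ be the vectors of the two subblocks of a block of height $k+1$. Their leaf patterns have joint density $1+\langle f,g\rangle\ge1-\theta_\gamma$ relative to the product of the marginals. The vector of the whole block is
$$
\theta_\gamma\,\frac{f+g+fg-\langle f,g\rangle}{1+\langle f,g\rangle}.
$$
Since $f$ and $g$ are bounded, $z_{k+1}/\theta_\gamma^2$ is at most the mean, under the product law, of
$$
\langle f+g,f+g\rangle+C|f||g|(|f|+|g|).
$$
Under that law $f$ and $g$ are independent and centered. Therefore
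$$
z_{k+1}\le2\theta_\gamma^2z_k\,(1+C\sqrt{z_k}).\tag{A-11}
$$

The chain $P_1$ redraws its state uniformly at rate one. The top state influences $Y$ only if some path to a leaf has no redraw. The probability of this event tends to zero, because a branching process with $\mathrm{Binomial}(2,\theta)$ offspring dies out. So $z_k\to0$ when $\gamma=1$.

By continuity, there is $k_0$ such that $2\theta_\gamma^2(1+C\sqrt{z_{k_0}})\le3/4$ for all $\gamma$ near $1$. From $k_0$ on, $z_k$ decays geometrically, and the product of the factors $1+C\sqrt{z_k}$ in (A-11) is bounded. $\square$

**Step 1: construction.** Let $G$ be a large constant, fixed in Step 3. Let $k$ be the least integer with $G\theta^k\le\delta$, and put $\varepsilon=(2\theta^2)^{k/2}$. As $\delta\to0$ with $G$ fixed,
$$
\varepsilon\to0,\qquad k\delta\to0,\qquad\delta2^{k/2}=O_G(\varepsilon).
$$
Until $G$ is fixed, dependence of constants on it is shown by a subscript.

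Join the root to a vertex $o$ by a branch of length $\tau$. Attach $m$ blocks of height $k$ to $o$ through branches of length zero. Then $L\asymp m2^k$.

Put $\alpha=\delta/4$ and $\chi(x)=1\{x=1\}-1/s$. For a block, let $S=\sum_l\chi(Y_l)$, the sum being over its leaves. Under $P$, the root is uniform and the root branch follows $P_1$. Given $X_o=x$, the blocks are independent, each with law proportional to $e^{\alpha S}P_1(\cdot\mid x)$.

Within a block, this is a Markov process with rates $\lambda_{xy}h_u(y)/h_u(x)$ at the point $u$, where
$$
h_u(x)=\mathrm E_1\Bigl[\exp\Bigl(\alpha\sum_{l\text{ below }u}\chi(Y_l)\Bigr)\Bigm|X_u=x\Bigr].
$$
By symmetry, $h_u$ is constant on the states other than $1$. Write $h_u(1)/h_u(2)=1+d$, so that $0\le d\le2\alpha$ at the leaves. Moving up a distance $t$ multiplies $d$ by a factor in $[0,e^{-t}]$, and a branching squares $1+d$. Thus one level takes $d$ to at most $d+d^2/4$. When $k\alpha\le1/2$, induction gives $d\le4\alpha=\delta$ throughout. Hence $P\in\mathcal P(\delta)$.

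**Step 2: the fitted rate.** A large-sample limit $\gamma$ of maximum likelihood estimates minimizes the divergence of the true law of all leaves from their law under $P_\gamma$. The minimum is at most $\mathrm{KL}(P\|P_1)\lesssim\delta^2L$.

Consider the $m2^{k-1}$ pairs of sibling leaves. Under $P_\gamma$, their mismatch indicators are independent with mean $r(\gamma)=(1-1/s)(1-\theta_\gamma^2)$. Under $P$ they have a common mean $r=r(1)+O(\delta)$. Divergence from a product law is at least the sum of the marginal divergences, so Pinsker's inequality gives $m2^k\{r-r(\gamma)\}^2\lesssim\delta^2L$. Therefore
$$
|\gamma-1|\le C_0\delta.\tag{A-12}
$$

All remaining estimates are uniform over (A-12), which includes the unfitted case $\gamma=1$. In this range $\theta_\gamma^j=\theta^j(1+o(1))$ for $j\le k+1$. The true rates are within a factor $e^{O(\delta)}$ of those of $\gamma\Lambda$, so the proof of Theorem 1(c) gives $b^{pi}(P)\lesssim\delta L$.

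**Step 3: the state at $o$ is misimputed.** For one block and a state $y\ne1$, let
$$
\zeta=\ln\frac{P_\gamma(Y\mid1)}{P_\gamma(Y\mid y)}=f_\gamma(1)-f_\gamma(y)+O(|f_\gamma|^2).
$$
We claim that $\zeta$ has positive true mean given any value $x$ of $X_o$. Up to a positive normalizing factor, this mean is
$$
A=\mathrm E_1\bigl[(1+f_1(x))\,e^{\alpha S}\zeta\bigr].
$$

We use three moment bounds, in which $\|\cdot\|_p$ denotes an $L^p$ norm.

(i) By Lemma 4 and boundedness, $\mathrm E_1|f_1|^p$, $\mathrm E_\gamma|f_\gamma|^p$ and $\mathrm E_\gamma|\zeta|^p$ are $\lesssim\varepsilon^2$ for $2\le p\le4$.

(ii) Reveal the vertex states from the top down. Each step changes the conditional mean of $S$ by at most $\max_{i\le k}(2\theta_\gamma)^i\lesssim1$. By Azuma's inequality, $S$ is sub-Gaussian with variance parameter $\lesssim2^k$, under both $P_1$ and $P_\gamma$. Under either law,
$$
\|\alpha S\|_4+\|e^{\alpha S}-1\|_4=O_G(\varepsilon),\qquad\|e^{\alpha S}-1-\alpha S\|_2=O_G(\varepsilon^2).
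$$

(iii) Under $P_\gamma$, the ratio $\varrho=P_1(Y)/P_\gamma(Y)$ satisfies $\|\varrho-1\|_4=O_G(\varepsilon)$. Indeed, $\varrho$ is the conditional expectation of the complete-data likelihood ratio. The logarithm of that ratio is $-(J-\mathrm E_\gamma J)\ln\gamma+O(\delta^22^k)$, where $J$ is Poisson with mean $O(2^k)$. After division by $\varepsilon$, this logarithm has exponential moments that are $O_G(1)$.

Hölder's inequality now gives
$$
\mathrm E_1\zeta^2=\mathrm E_\gamma\zeta^2+\mathrm E_\gamma[(\varrho-1)\zeta^2]\le C\varepsilon^2+O_G(\varepsilon^{5/2}).
$$
Since $\mathrm E_\gamma[Sf_\gamma(x)]=\mathrm E_\gamma(S\mid x)=2^k\theta_\gamma^{k+1}\chi(x)$, it also gives
$$
\mathrm E_1[\alpha S\zeta]=\mathrm E_\gamma[\varrho\,\alpha S\zeta]=\alpha2^k\theta_\gamma^{k+1}+O_G(\varepsilon^{5/2})\ge\bigl(G\theta/4-o(1)\bigr)\varepsilon^2.
$$

To bound $A$, expand
$$
(1+f_1(x))e^{\alpha S}=1+\alpha S+f_1(x)+(e^{\alpha S}-1-\alpha S)+f_1(x)(e^{\alpha S}-1).
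$$
The first term contributes $\mathrm E_1\zeta=0$, by symmetry between the states $1$ and $y$. The second was just computed. The third contributes at most $(C+o(1))\varepsilon^2$ in absolute value, by Cauchy–Schwarz. The last two contribute $O_G(\varepsilon^{5/2})$. Hence
$$
A\ge\bigl(G\theta/4-C-o(1)\bigr)\varepsilon^2 .
$$
Fix $G$ so large that $A\ge\varepsilon^2$ for all small $\delta$. This proves the claim.

The working posterior log-odds of $X_o=1$ against $X_o=y$ equal a bounded term from the root branch plus the sum of $\zeta$ over the blocks. Given the true $X_o$, these summands are independent and bounded, with means bounded below uniformly over (A-12). By Chebyshev's inequality, we can choose $m$ so large that
$$
P'(X_o=1)\ge3/4,\qquad\text{whereas}\qquad P(X_o=1)=1/s\le1/2.\tag{A-13}
$$

**Step 4: the resulting bias.** Let $N$ be the total labeled count in the blocks, and let $\Gamma(x)=\mathrm E_\gamma(N\mid X_o=x)$. At distance $u$ below $o$, state $1$ has working conditional probability $1/s+\chi(x)e^{-\gamma u}$. Integrating the labeled intensity gives
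$$
\Gamma(x)=\text{const}+\chi(x)\,m\,(1-1/s)(1-\theta_\gamma)\sum_{j=0}^k(2\theta_\gamma)^j.\tag{A-14}
$$

Put $U=N-\Gamma(X_o)$ and reveal the paths branch by branch under $P_\gamma$. A branch with $i$ levels below it changes the conditional mean of $U$ by at most $J_e+C(i+1)$. This follows from the calculation in (A-14), because $(2\theta_\gamma)^j\lesssim1$ for $j\le k$. The increments are centered, each $J_e$ is Poisson with bounded mean, and $\delta(k+1)\le1$. Therefore
$$
\ln\mathrm E_\gamma e^{\pm\delta U}\lesssim\delta^2m\sum_{i=0}^k2^{k-i}(i+1)^2\lesssim\delta^2L.
$$

For $Q=P$ and $Q=P'$ we have $\mathrm{KL}(Q\|P_\gamma)\le\mathrm{KL}(P\|P_\gamma)\lesssim\delta^2L$. The variational inequality
$$
\pm\delta\,\mathrm E_QU\le\mathrm{KL}(Q\|P_\gamma)+\ln\mathrm E_\gamma e^{\pm\delta U}
$$
then gives $|\mathrm EU|+|\mathrm E'U|\lesssim\delta L$.

The root branch contributes $O(1)$ to the bias, which is $O(\delta L)$ for large $m$. Combining these bounds with (A-13) and (A-14), we obtain
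$$
\frac1L\sum_e(\mu_e^{im}-\mu_e)\ge c\,2^{-k}\sum_{j=0}^k(2\theta)^j-C\delta.
$$
Recall that $\theta^k\asymp\delta$. If $\tau=\ln2$, the first term has order $\delta\ln(1/\delta)$. If $\tau>\ln2$, it has order $2^{-k}\asymp\delta^{(\ln2)/\tau}$. In both cases it dominates $C\delta$ as $\delta\to0$. $\square$
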